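# The Kohonen string can lose its organization in one step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fort and Pagès proved that the organized states of the Kohonen string in the plane do not form an absorbing set when there are $n\ge 6$ units. We give a short proof: the weights are placed in order on a circle, and one stimulus near the centre disorganizes them. The proof holds for every $n\ge4$, every constant gain in $]0,1[$, and every stimuli distribution whose support contains a disc.

## Introduction

In dimension 1, the 2-neighbour Kohonen algorithm with constant gain orders its weights almost surely, under mild assumptions on the stimuli, and then keeps them ordered [1, 2]. With this case as a model, Fort and Pagès [5] speak of *strong self-organization* when the set $\mathcal O$ of organized states is absorbing and is almost surely reached from every starting point. Their main theorem says that the first requirement fails for a string of $n\ge6$ units in the plane.

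Their proof starts from a straight string and folds it by three long runs of stimuli. The winning unit has to be tracked along each run, several parameters have to be adjusted to one another, and a continuity lemma is needed to pass from this path to an event of positive probability.

We keep their idea of making the string cross itself, but we start from a circle. Such a state is organized, because all its Voronoï cells meet at the centre. A single stimulus, taken anywhere in an explicit open set, then produces the crossing, so that neither iteration nor a continuity lemma is needed. The only geometric tool is the classical empty-circle argument of Delaunay [4], which we prove in the form we use.

The journal version [6] of [5] also deals with the grid (see the survey [3, §5.1]). Huang, Babri and Li [7] have likewise shown that multi-dimensional maps can lose their order. We know these two papers only through [3] and the abstract of [7], so our comparison of proofs is with [5].

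Sections 1 and 2 fix the setting, and Section 3 contains the whole proof. Section 4 collects some complements that the proof does not use.

## 1 Organized states

The unit set is $\mathbf I:=\{1,\dots,n\}$ and the stimuli space is a convex compact domain $\Omega\subset\mathbb R^2$, for instance $[0,1]^2$. A *state* is a family of weights $x=(x_i)_{i\in\mathbf I}\in\Omega^{\mathbf I}$. The Euclidean norm is written $|\cdot|$. For the string, the definitions of [5] read as follows.

**Definition 1** *Let $x$ be a state with pairwise distinct weights.*

*(a) The Voronoï cell of unit $i$ is the open set*
$$C(i):=\{u\in\mathbb R^2 : |u-x_i|<|u-x_j| \text{ for all } j\ne i\}.$$
*Its closure $\overline C(i)$ is given by the corresponding weak inequalities.*

*(b) Units $i$ and $j$ are Voronoï neighbours when $\overline C(i)$ meets $\overline C(j)$.*

*(c) The state $x$ is organized when $i$ and $i+1$ are Voronoï neighbours for every $i<n$. These states form the set $\mathcal O$.*

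## 2 The algorithm

Fix a gain $\epsilon\in\,]0,1[$ and put $\lambda:=1-\epsilon$. The stimuli $\omega^1,\omega^2,\dots$ are i.i.d. with distribution $\mu$ on $\Omega$. At time $t+1$ the *winner* $i_0$ is the unit whose weight is closest to $\omega^{t+1}$, ties being broken by any rule, and
$$X_j(t+1):=\begin{cases}\lambda X_j(t)+\epsilon\,\omega^{t+1}&\text{if } |j-i_0|\le1,\\ X_j(t)&\text{otherwise.}\end{cases}$$
This is the Kohonen string, written $K(\epsilon;n;1,2,2)$ in [5]. Its law when $X(0)=x$ is $\mathbb P_x$. The set $\mathcal O$ is *absorbing* if $\mathbb P_x(X(t)\in\mathcal O\text{ for all }t)=1$ for every $x\in\mathcal O$.

We assume throughout:

$(H)$ *There is an open disc $\Delta\subset\Omega$ all of whose nonempty open subsets have positive $\mu$-measure.*

This covers the uniform distribution and, as in [5], any distribution that locally has a nonzero continuous density. Both the algorithm and $\mathcal O$ are unaffected by a change of origin or of length unit, so we may choose these freely.

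## 3 A one-step proof for the Kohonen string

**Theorem 1** *Let $n\ge4$ and $0<\epsilon<1$, and assume $(H)$. There is a state $x\in\mathcal O$ such that*
$$\mathbb P_x\big(X(1)\notin\mathcal O\big)>0.$$
*Hence $\mathcal O$ is not absorbing, and strong self-organization fails for the Kohonen string.*

**Proof of the theorem:**

**Step 1:** an obstruction to being Voronoï neighbours.

**Lemma 1** *Let $y$ be a state with distinct weights and $D$ an open disc. Suppose that $y_a,y_b\notin D$, that $y_c,y_d\in D$, and that the segments $[y_a,y_b]$ and $[y_c,y_d]$ meet. Then $a$ and $b$ are not Voronoï neighbours.*

*Proof.* Let $D$ have centre $o$ and radius $r$. Suppose that $u\in\overline C(a)\cap\overline C(b)$, so that $\rho:=\min_j|u-y_j|=|u-y_a|=|u-y_b|$. The function
$$p\longmapsto\big(|p-u|^2-\rho^2\big)+\big(r^2-|p-o|^2\big)$$
is affine. It is $\le0$ at $y_a,y_b$ and $>0$ at $y_c,y_d$, so the two segments cannot meet. □

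**Step 2:** the state and the stimulus. Choose coordinates so that the closure of the open unit disc $D$ lies in $\Delta$. Call the second coordinate *height*, and let
$$h:=\lambda^2+\frac{\epsilon\lambda}2=\lambda-\frac{\epsilon\lambda}2$$
be the midpoint of $\lambda^2$ and $\lambda$. Going once counterclockwise around the unit circle, place

- $x_1$ on the right, at height $\lambda$;
- $x_2$ at the top, at height $1$;
- $x_3$ on the left and then $x_4$ on the right, both at height $h$;
- $x_5,\dots,x_n$, if any, in order on the open arc from $x_4$ to $x_1$.

The origin is equidistant from all the weights. It therefore belongs to every closed cell, and $x\in\mathcal O$.

The set $U:=\{\omega\in C(1):|\omega|<\lambda/2\}$ is open and contains $\lambda x_1/4$, so $\mu(U)>0$. If $\omega^1\in U$, then unit 1 wins, and $y:=X(1)$ differs from $x$ only in
$$y_1=\lambda x_1+\epsilon\,\omega^1,\qquad y_2=\lambda x_2+\epsilon\,\omega^1 .$$
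Both points lie in $D$. The height of $y_1$ is less than $\lambda^2+\epsilon\lambda/2=h$, and that of $y_2$ is greater than $\lambda-\epsilon\lambda/2=h$. So $[y_1,y_2]$ meets the chord $[y_3,y_4]$, whose ends are not in $D$. By Lemma 1, units 3 and 4 are no longer Voronoï neighbours. Thus $\mathbb P_x(X(1)\notin\mathcal O)\ge\mu(U)>0$. □

## 4 Some complements

**The Kohonen string:** we keep the notation of Step 2. The next statement shows that the example does not depend on exact cocircularity, that the disorder can last, and that the bound $n\ge4$ is sharp.

**Proposition 1** *(a) If $n\ge4$, every state $x'$ close enough to $x$ is organized, with consecutive cells meeting inside $\Omega$, and $\mathbb P_{x'}(X(1)\notin\mathcal O)>0$.*

*(b) If $n\ge5$, then $\mathbb P_x(X(s)\notin\mathcal O\text{ for }1\le s\le t)>0$ for every $t\ge1$.*

*(c) If $n=3$ and $\mu$ gives no mass to lines, then $\mathcal O$ is absorbing.*

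*Proof.* (a) For $i<n$, let $u_i\in D$ be halfway between the origin and the middle of the counterclockwise arc from $x_i$ to $x_{i+1}$. It is equidistant from these two weights and strictly farther from the others. For $x'$ near $x$, the projection of $u_i$ on the perpendicular bisector of $[x'_i,x'_{i+1}]$ lies in $D$ and has the same property with respect to $x'$. So $x'\in\mathcal O$.

Now fix $\omega^1\in U$ and an open disc $D'$, centred at $0$ and of radius less than $1$, that contains $y_1,y_2$. Unit 1 is the only winner, $y_1,y_2\in D'$, $y_3,y_4\notin\overline{D'}$, and the two segments cross transversally at a point interior to both. These conditions survive small changes of $(x,\omega^1)$, so Lemma 1 and $(H)$ still apply.

(b) Let $G$ be the part of $D$ strictly below height $h$. Let $A$ be the set of states $z$ with $z_1\in G$, $z_2\in D\setminus\{z_1\}$ and $z_j=x_j$ for $j\ge3$. Step 2 leads into $A$ with positive probability. From $z\in A$, any stimulus in $G\cap C(1)$, which is an open neighbourhood of $z_1$, leads into $A$ again by convexity.

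It remains to see that no $z\in A$ is organized. Raise the centre of $D$ slightly, keeping $x_3$ and $x_4$ on the boundary. The new open disc contains $z_1$ and $x_5$, which lie on opposite sides of its chord $[x_3,x_4]$, so Lemma 1 applies.

(c) Start from $z\in\mathcal O$. If unit 2 wins, the whole state undergoes a homothety and stays organized. If unit 1 wins, the line through the two moved weights contains $z_3$ only when the stimulus lies on one particular line. So the new weights almost surely form a triangle, whose circumcentre belongs to the three closed cells. The case of unit 3 is symmetric. □

**Remarks:** • Definition 8 of [5] words strong self-organization as organization at all times after some $t_0$. For $n\ge5$, item (b) excludes every deterministic $t_0$. Whether almost every path is disorganized infinitely often is a further question, settled neither in [5] nor here.

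• In [5] no neighbourhood of a topology may equal $\mathbf I$, while the Voronoï neighbourhoods are always regarded as a topology. Suppose one adds to Definition 1(c) the requirement that no unit be a Voronoï neighbour of all the others. Theorem 1 then still holds in the range $n\ge6$ of [5]. Indeed, by (a) we may push $x_2$ and $x_5$ slightly outwards, to $x_2'$ and $x_5'$. For $j\notin\{1,2,3,5\}$, the segment $[x'_2,x_j]$ meets $[x_1,x_3]$, and a slight dilation of $D$ centred at $x_j$ contains $x_1,x_3$ but neither $x'_2$ nor $x_j$. By Lemma 1, $j$ is not a Voronoï neighbour of 2. The same argument with $[x_4,x_6]$ shows that neither 1 nor 3 is a Voronoï neighbour of 5. So the starting state meets the added requirement.

**The 8-neighbour grid:** this case is illustrated in [5] by a simulation, and Lemma 1 handles it in one step too. Let $\mathbf I:=\{1,\dots,m_1\}\times\{1,\dots,m_2\}$, and let the winner $i_0$ move the units $j$ with $\|j-i_0\|_\infty\le1$. Call a state organized if any two horizontally or vertically adjacent units are Voronoï neighbours.

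**Proposition 2** *If $m_1,m_2\ge3$, $0<\epsilon<1$ and $(H)$ holds, the states organized in this sense do not form an absorbing set.*

*Proof.* The regular grid $x_{ij}:=(i,j)$ is organized. Choose coordinates so that $\Delta$ contains this grid and the point $\omega_*:=(2-4/\epsilon,\,2-4/\epsilon)$. For the stimulus $\omega_*$ the only winner is $(1,1)$. The weight $x_{22}$ moves to $(-2,-2)$, while $x_{31}$, $x_{32}$ and $x_{13}$ stay in place.

The open disc with diameter $[(-2,-2),(3,2)]$ has centre $(1/2,0)$ and squared radius $41/4$. It contains $(3,1)$ and $(1,3)$, which lie strictly on opposite sides of that diameter. This configuration persists for stimuli near $\omega_*$. By Lemma 1, units $(2,2)$ and $(3,2)$ are then not Voronoï neighbours. □

## References

[1] C. Bouton, G. Pagès, Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli, *Stochastic Process. Appl.*, 47, 1993, pp. 249-274.

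[2] M. Cottrell, J.-C. Fort, Étude d'un processus d'auto-organisation, *Ann. Inst. H. Poincaré*, 23, 1987, pp. 1-20.

[3] M. Cottrell, J.-C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing*, 21, 1998; arXiv:0704.1696.

[4] B. Delaunay, Sur la sphère vide, *Bull. Acad. Sci. URSS, Classe Sci. Math. Nat.*, 1934, no. 6, pp. 793-800.

[5] J.-C. Fort, G. Pagès, About the Kohonen algorithm: strong or weak self-organization?, *Proc. ESANN'1995*, D-Facto, Brussels, 1995, pp. 9-14.

[6] J.-C. Fort, G. Pagès, About the Kohonen algorithm: strong or weak self-organization?, *Neural Networks*, 9, 1996, pp. 773-785.

[7] G.-B. Huang, H. A. Babri, H.-T. Li, Ordering of self-organizing maps in multidimensional cases, *Neural Computation*, 10, 1998; doi:10.1162/089976698300017872.
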